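# OPAL: Near-Optimal Global Variance Reduction for Ill-Conditioned Statistical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketch-based preconditioning relies on two properties of a learning problem: fewer than $k$ eigenvalues of the Hessian exceed a threshold $\rho$, and the Hessian dissimilarity is at most $\tau$. Existing guarantees also require the Hessian to be stable from point to point, so they are local or depend polynomially on the condition number. We show that stability is unnecessary. For $n$ convex losses, a ridge parameter $\nu$, an arbitrary convex regularizer and $Q=\rho/\nu$, the OPAL algorithm (**O**utlier-**P**roof **A**cceleration via **L**inked snapshots) converges linearly from every starting point. It uses
$$n+\sqrt{n\tau Q}+\tau k\sqrt Q$$
first-order component queries per digit of accuracy, up to a polylogarithmic factor on the second term and a quasi-polylogarithmic factor on the third. The dimension does not appear, and the leading eigenspace may rotate freely. We prove a matching lower bound for all methods that sample uniformly. When $n\ge\tau k^2$ or $\rho=\nu$, it matches for all randomized methods, even those with Hessian access. The main tool is a dimension-free concentration inequality for variance-reduced linear models, which holds at all points simultaneously.

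## 1 Introduction

Many estimators in statistical learning solve a regularized empirical risk minimization problem,
$$\min_{w\in\mathbb R^p}\ \mathcal R(w):=L(w)+\frac\nu2\|w\|^2+r(w),\qquad L=\frac1n\sum_{i=1}^n\ell_i, \tag{rERM}$$
with smooth convex losses $\ell_i$ and a convex, possibly non-smooth, regularizer $r$. On real data the condition number is often enormous. Two properties can make the problem tractable nonetheless:
$$\lambda_k(\nabla^2L(w))\le\rho,\qquad \nabla^2\ell_i(w)\preceq\tau\,(\nabla^2L(w)+\rho I)\qquad\text{for all }w,\ i. \tag{1}$$
The first says that few directions have large curvature. The second says that no sample has much more curvature than the average. Together they allow a good low-rank preconditioner to be built at any given point from a small batch.

Sun, Frangella and Udell [18] use such preconditioners in SAPPHIRE and obtain a condition-number-free rate near the optimum. Their global rate, however, involves the *quadratic regularity ratio* $\mathfrak q$, which compares Hessians at different points. For one logistic loss in one dimension, $\mathfrak q$ is already the square of the condition number.

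Nor can (1) be reduced to a single fixed preconditioner. Consider $L(w)=\log(1+e^{(\|w\|^2-R^2)/2})$. It has $\lambda_2(\nabla^2L)\le1$ everywhere, yet any matrix that dominates all its Hessians is at least $R^2I/4$.

This paper asks what (1) alone is worth. We find that for large $n$ the outlying eigenvalues cost only logarithmic factors.

### 1.1 Contributions

1. We prove that a variance-reduced linear model built from $\tilde O(\tau)$ samples is accurate on all of $\mathbb R^p$, relative to the Bregman divergence (Lemma 3.1).
2. We give an algorithm with complexity $n+\sqrt{n\tau Q}+\tau k\sqrt Q$, up to the factors described in the abstract (Theorem 4.1).
3. For $\rho=\nu$, this gives global convergence with $O(\log(1/\epsilon))$ full passes and $\tilde O(\tau d_{\rm eff})$ further queries per pass (Corollary 4.1).
4. We prove lower bounds that match whenever $n\ge\tau k^2$, $Q=O(1)$ or $\tau=O(1)$. For uniformly sampling methods they match for all $n,\tau,k,Q$ (Theorem 4.2).

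These results count accesses to the losses. OPAL also solves auxiliary convex programs involving only $r$ and stored vectors. We assume these are solved exactly and make no claim about running time.

### 1.2 Roadmap

Section 2 discusses earlier work. Section 3 builds the algorithm, and Section 4 states its guarantees and the lower bounds. The appendices contain the proofs.

### 1.3 Notation

Eigenvalues are listed in decreasing order, with $\lambda_j=0$ for $j>p$. We write $d^\nu_{\rm eff}(A)=\operatorname{tr}(A(A+\nu I)^{-1})$ and
$$D_h(x,z)=h(x)-h(z)-\langle\nabla h(z),x-z\rangle .$$
The Bregman divergence of $L+\frac\mu2\|\cdot\|^2$ is denoted $D_\mu$, and we call $\mu$ its *level*. A strongly convex function $F$ has minimizer $x_F$ and minimum $F^\star$, and $w_\star$ minimizes $\mathcal R$. The unit ball is $\mathbb B$. Absolute constants are denoted $c$ and $C$. With $\beta$ the smoothness constant of $L$, we set
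$$\kappa=1+\beta/\nu,\qquad Q=\rho/\nu,\qquad Q_0=\min\{Q,\ n/\tau\}.$$

## 2 Related Work

**Variance-reduced first-order methods.** ProxSVRG [21] converges linearly on (rERM). For $\beta_{\max}$-smooth losses, Catalyst [13] and Katyusha [1] use $\tilde O(n+\sqrt{n\beta_{\max}/\nu})$ queries, which is optimal without further structure [20]. Variance reduction under relative smoothness is analyzed in [7]. That analysis assumes a gain function controlling how the Bregman divergence varies, a role that Lemma 3.1 fills here without an extra assumption.

**Stochastic preconditioning.** Sketched preconditioners give global gains for ridge regression [11]. For non-quadratic losses, SVRN [4], PROMISE [8] and SAPPHIRE [18] are condition-number-free locally, under a Lipschitz Hessian. Statistical preconditioning [12] uses a subsampled loss as a reference function and needs its Hessians to concentrate uniformly.

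**Methods that exploit the spectrum.** For quadratics, $\tilde O(k+\sqrt Q)$ full gradients suffice [14]. The extensions to general convex functions in [6, 14] depend polynomially on a Hessian Lipschitz or quasi-self-concordance constant. Gladin [10] gives a cutting-plane method that adapts to approximately low-dimensional gradients.

**Techniques we borrow.** Our inner solver is a regularized form of the inscribed-ellipsoid method [19], with an objective like that of confidence-weighted learning [3]. It draws snapshots from an accuracy certificate in the sense of [15]. The outer recursion nests accelerated proximal point steps [13], in the spirit of multi-level preconditioning for linear systems [5]. Deriving concentration from a regret bound follows [17]. The lower bounds adapt the max-type functions of [16] and the hidden chains of [20].

### 2.1 Comparison with OPAL

Table 1 lists component queries, omitting logarithmic factors and OPAL's quasi-polylogarithmic factor.

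**Table 1.** Guarantees for strongly convex finite sums.

| Method | Queries | Condition on Hessian variation | Scope |
|---|---|---|---|
| Katyusha [1] | $n+\sqrt{n\beta_{\max}/\nu}$ | None | Global |
| Cutting planes [19] | $np$ | None | Global |
| Spectral preconditioning [6] | $n(Q+M\cdot\text{diameter})$ | $M$-quasi-self-concordance | Global |
| SAPPHIRE [18] | $n+\tau\mathfrak q_{\max}$ | Quadratic regularity | Global |
| SAPPHIRE [18] | $n$ | Lipschitz Hessian | Local |
| **OPAL** | $n+\sqrt{n\tau Q}+\tau k\sqrt Q$ | **None** | **Global** |

The choice $k=1$, $\rho=\beta$, $\tau=\beta_{\max}/\beta$ recovers the first row. The methods of [6, 18] also use Hessian information, which OPAL does not.

## 3 OPAL: A Globally Fast Algorithm for Statistical Learning

### 3.1 Linked snapshots

The function $D_\mu(\cdot,z)-D_\mu(\cdot,y)$ is affine: it is the linearization at $y$ minus the linearization at $z$. Variance reduction estimates its slope. We need a stronger kind of estimate.

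**Definition 1 (Link).** An *$\eta$-link from $z$ to $y$ at level $\mu$* is an affine function $\hat A$ such that
$$\big|\hat A(x)-D_\mu(x,z)+D_\mu(x,y)\big|\le\eta\,\big(D_\mu(x,z)+D_\mu(x,y)\big)\qquad\text{for all }x\in\mathbb R^p. \tag{2}$$

An exact link costs $2n$ queries. The next lemma, like all our upper bounds, is stated under the assumptions of Section 4.1.

**Lemma 3.1 (Minibatches give links).** Let $\mu\in[\nu,\rho]$, $\eta,\delta\in(0,1)$ and $f_i=\ell_i+\frac\mu2\|\cdot\|^2$. Fix $y,z$, and draw $b\ge C\frac{\tau\rho}{\mu\eta^2}\log\frac{\tau\kappa}{\delta}$ independent uniform indices $i_1,\dots,i_b$. With probability at least $1-\delta$,
$$\hat A=\frac1b\sum_{l=1}^b\big(D_{f_{i_l}}(\cdot,z)-D_{f_{i_l}}(\cdot,y)\big)$$
is an $\eta$-link. It is computed from $2b$ queries.

Appendix A gives the proof. Because (2) holds at every $x$, a link remains valid after we optimize against it.

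### 3.2 Solvers

A *problem at level $\mu$* is a function $F=\psi+D_\mu(\cdot,z)$, where $\psi$ is a known proper closed convex function and $z$ is a snapshot. Its *scale* is $\Delta=D_\mu(x_F,z)$.

A point with small objective gap can be a poor snapshot, since its gradient may be very large. Our solvers therefore return two points.

**Definition 2 (Solver).** For $K\ge1$, a *$(K,\epsilon)$-solver at level $\mu$* maps every such problem to a random pair $(\bar x,z')$ satisfying
$$\mathbb EF(\bar x)-F^\star\le\epsilon\Delta, \tag{S1}$$
$$\mathbb ED_\mu(x,z')\le K\,(F(x)-F^\star)+\epsilon\,(D_\mu(x,z)+\Delta)\qquad\text{for each fixed }x. \tag{S2}$$

### 3.3 The inner solver

At level $\rho$ we use cutting planes. Set $\varepsilon_0=1/200$, $\gamma=1-\varepsilon_0$, $m=\lceil2k\log_2\kappa\rceil$ and $M=Cm\log\kappa$. Multiplying a $\frac1{399}$-link from $z$ to $y$ by $\frac{399}{400}$ gives a *cut* $a_y$ with
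$$a_y\le D_\rho(\cdot,z)-\gamma D_\rho(\cdot,y),\qquad a_y(y)\ge\gamma D_\rho(y,z). \tag{3}$$
Cuts are kept in a pool, which initially contains $a_z=0$. We score an ellipsoid $u+\Sigma^{1/2}\mathbb B$ by
$$\mathcal J(u,\Sigma)=\|u\|^2+\operatorname{tr}(\Sigma-I)-\log\det\Sigma\ \ge0 .$$

> **Algorithm 1: TEST$(\bar\Delta,t)$**
>
> Represent $(x,s)\in\mathbb R^{p+1}$ in the coordinates $u=\sqrt M\,\big(\sqrt{\rho/\bar\Delta}\,(x-z),\ s/(\kappa\bar\Delta)\big)$. Repeat:
> 1. Minimize $\mathcal J$ over ellipsoids that lie in $\{(x,s):a(x)\le s\text{ for all pooled }a\}$ and whose center satisfies $\gamma\psi(x)+s\le t$.
> 2. If no such ellipsoid has $\mathcal J\le31M$, **fail**.
> 3. Let $(y,s)$ be the optimal center. Add a new cut $a_y$ to the pool. If $a_y(y)\le s$, **succeed**.

> **Algorithm 2: CUT$(\psi,z)$**
> 1. Let $x_-$ and $F_-$ be the minimizer and minimum of $\psi+\frac\rho2\|\cdot-z\|^2$. Put $\Delta_0=\frac\rho2\|x_--z\|^2$. If $\Delta_0=0$, return $(z,z)$.
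> 2. For each $\bar\Delta=2^j\kappa^{-2}\Delta_0\le2\kappa^3\Delta_0$ with $j\ge0$, run TEST at $t=\gamma F_-\pm2\kappa^3\Delta_0$. Bisect this interval to length at most $\varepsilon_0\bar\Delta$. A success moves the upper end, and a failure moves the lower end.
> 3. Let $\bar x$ minimize $\gamma\psi(y)+a_y(y)$ over the pool.
> 4. Choose a distribution $\pi$ on the pool maximizing
> $$\inf_x\Big\{\gamma\psi(x)+\sum_y\pi_ya_y(x)+\tfrac{5\varepsilon_0\rho}2\|x-z\|^2\Big\}.$$
> Draw $z'\sim\pi$ and return $(\bar x,z')$.

### 3.4 Refinement and acceleration

The next routine turns a $(K,1/8)$-solver $\mathcal S$ into an accurate solver at the same level.

> **Algorithm 3: REFINE$(\mathcal S,\epsilon)$**
>
> Set $z_0=z$, $\omega=1/(16K)$, $\eta=\epsilon/(120K)$. For $s=0,\dots,\lceil\log_{4/3}(4/\epsilon)\rceil$:
> 1. Compute an $\eta$-link $\hat A$ from $z$ to $z_s$.
> 2. Form $\hat F=\psi+\hat A/(1-\eta)+\theta D_\mu(\cdot,z_s)$, where $\theta=\frac{1+\eta}{1-\eta}+\omega$.
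> 3. Apply $\mathcal S$ to $\hat F/\theta$, obtaining $(\bar x_{s+1},z_{s+1})$.
>
> Return the last pair.

The last routine lowers the level from $B\mu$ to $\mu$, where $B>1$. It takes a $(K,\epsilon')$-solver $\mathcal S$ at level $B\mu$ with $\epsilon'=1/(4000KB^4)$.

> **Algorithm 4: ACCELERATE$(\mathcal S,B)$**
>
> Set $\omega=1/(40K)$, $G=(1-\omega)\psi+D_\mu(\cdot,z)$, $\sigma=(B-1)\mu$, $\alpha=B^{-1/2}$ and $x=v=z$. Repeat $1+\lceil4\sqrt B\log(1/\epsilon')\rceil$ times:
> 1. Set $y=(x+\alpha v)/(1+\alpha)$.
> 2. Apply $\mathcal S$ to $G_y=G+\frac\sigma2\|\cdot-y\|^2$, with snapshot $z$, obtaining $(\bar x,z')$.
> 3. Set $v\leftarrow x+(\bar x-x)/\alpha$, and then $x\leftarrow\bar x$.
>
> Return the last pair $(\bar x,z')$.

### 3.5 The OPAL algorithm

Choose numbers $1=b_0<b_1<\dots<b_J=Q_0$ as in Appendix C.3, and put $\mu_j=b_j\rho/Q_0$.

1. Let $\mathcal S_J$ be CUT, a solver at level $\mu_J=\rho$.
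2. Obtain $\mathcal S_{j-1}$ from $\mathcal S_j$ by applying REFINE, with sampled links, and then ACCELERATE with $B=b_j/b_{j-1}$.
3. If $\mu_0>\nu$, apply this pair of routines once more, with exact links, to reach level $\nu$.
4. Use one full pass to write $\mathcal R=\psi+D_\nu(\cdot,w_0)$. Run REFINE on this problem with exact links, and output its point $\bar x$.

## 4 Theory

### 4.1 Assumptions

**Assumption 1 (Convexity and smoothness).** Each $\ell_i$ is convex and $C^2$, and $\nabla^2L\preceq\beta I$. The regularizer $r$ is known, proper, closed and convex.

**Assumption 2 (Spectrum and dissimilarity).** Condition (1) holds for known parameters with $0<\nu\le\rho\le\beta$ and $1\le\tau\le n$.

A query $(i,w)$ returns $\ell_i(w)$ and $\nabla\ell_i(w)$. The maximal Hessian dissimilarity $\tau^\rho_\star$ of [18] is always an admissible $\tau$. If $d^\rho_{\rm eff}(\nabla^2L(w))\le d$ everywhere, then $k=\lfloor2d\rfloor+1$ is admissible.

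### 4.2 Convergence of OPAL

We first turn the pointwise spectral bound into a statement about a whole neighborhood.

**Lemma 4.1 (One subspace per scale).** Let $g(h)=D_\rho(x+h,x)+D_\rho(x-h,x)$. For every $x$ and $s>0$, there is a subspace $V$ with $\dim V<m$ such that
$$g(h)\le17m\rho s^2\qquad\text{whenever }h\perp V\text{ and }\|h\|\le s .$$

The algorithm never has to find $V$. In the next three lemmas, every link is assumed to satisfy (2).

**Lemma 4.2.** CUT is a $(1,1/8)$-solver at level $\rho$ and uses $O(k\log^4\kappa)$ links.

**Lemma 4.3.** For $\epsilon\in(0,1]$, REFINE$(\mathcal S,\epsilon)$ is a $(4K,\epsilon)$-solver.

**Lemma 4.4.** ACCELERATE$(\mathcal S,B)$ is a $(4K,1/8)$-solver at level $\mu$.

**Theorem 4.1 (Global linear convergence).** Let Assumptions 1 and 2 hold, let $\epsilon,\delta\in(0,1/2)$, and put $\Lambda=\log\big(16nk\kappa\delta^{-1}\log(2/\epsilon)\big)$. From any $w_0$, OPAL returns $\hat w$ with
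$$\mathcal R(\hat w)-\mathcal R(w_\star)\le\epsilon\,D_\nu(w_\star,w_0)$$
with probability at least $1-\delta$. Its number of queries is at most
$$\Big(O(n)+\Lambda^{O(1)}\min\{\tau Q,\sqrt{n\tau Q}\}+\Lambda^{O(J+1)}\,\tau k\sqrt Q\Big)\log\frac1{\epsilon\delta}.$$
Here $J=O(\log\log(4Q_0))$. Moreover, $\Lambda^{O(J+1)}\le\Lambda^{O_a(1)}Q_0^{\,a}$ for every fixed $a>0$.

Appendices B and C contain the proofs. Two cases deserve separate statements.

**Corollary 4.1 (A global form of the local rate in [18]).** Suppose $d^\nu_{\rm eff}(\nabla^2L(w))\le d$ for all $w$. Then OPAL uses
$$O\Big(\big(n+\tau^\nu_\star(d+1)\Lambda^5\big)\log\frac1{\epsilon\delta}\Big)$$
queries. In particular, $O(\log\frac1{\epsilon\delta})$ passes suffice once $n\ge\tau_\star^\nu(d+1)\Lambda^5$.

**Corollary 4.2 (Outliers cost only logarithms).** If $n\ge\tau k^{2+a}$ for a fixed $a>0$, then OPAL uses $\big(O(n)+\Lambda^{O_a(1)}\sqrt{n\tau Q}\big)\log\frac1{\epsilon\delta}$ queries.

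For the first corollary take $\rho=\nu$, so that $J=0$ and each stage is a single call to CUT. The second follows from the last sentence of the theorem and $Q_0\le n/\tau$.

### 4.3 Lower bounds

We say that a method *samples uniformly* if each step first fixes its query points and batch size, and then draws indices that are each marginally uniform. Full passes are allowed. ProxSVRG and Katyusha with uniform batches, SAPPHIRE and OPAL are all of this form.

**Theorem 4.2 (Lower bounds).** Fix $n,\tau,k,\rho,\nu$ as above, $R>0$, and $\beta\ge C\tau k^3\rho$, and let $p$ be sufficiently large. Consider a randomized algorithm whose queries may also return $\nabla^2\ell_i(w)$. Suppose it makes fewer than
$$\frac{c}{\sqrt{\log(2kQ)}}\Big(n+\sqrt{n\tau Q}+\tau k+k\sqrt Q\Big)$$
queries. Then some instance satisfying Assumptions 1 and 2, with $r=0$ and $\|w_\star\|\le R$, has
$$\mathbb P\big(\mathcal R(\hat w)-\mathcal R(w_\star)\ge\nu R^2/200\big)\ge\tfrac12 .$$
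If the algorithm samples uniformly, the same holds with $\tau k+k\sqrt Q$ replaced by $\tau k\sqrt Q$.

Appendix D gives the proof. Since $\tau k\sqrt Q\le\sqrt{n\tau Q}$ when $n\ge\tau k^2$, the two theorems determine the polynomial dependence on every parameter in that regime, for all algorithms. The same holds when $Q=O(1)$ or $\tau=O(1)$.

## 5 Conclusion

The pointwise conditions that justify sketched preconditioners are sufficient for fast global convergence. Hessian stability, a good starting point and Hessian access are all unnecessary. On large datasets, the optimal query complexity is that of the same problem without its outlying eigenvalues, up to lower-order factors.

Two questions remain. When $n<\tau k^2$ and both $\tau$ and $Q$ are large, our bounds leave open whether choosing components adaptively can improve on $\tau k\sqrt Q$. It is also open whether these rates can be reached with iterations as cheap as those of SAPPHIRE.

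# Appendix

## A Proof for Lemma 3.1

The case $y=z$ is trivial, so assume $y\ne z$. Write $f=\frac1n\sum f_i$, $D=D_f$, $H=\nabla^2f$ and $\bar\tau=2\tau\rho/\mu$. Then
$$\mu I\preceq H\preceq\kappa\mu I,\qquad 0\preceq\nabla^2f_i\preceq\bar\tau H .$$
For a function $h$, put $A_h=D_h(\cdot,z)-D_h(\cdot,y)$ and $\phi_h=D_h(\cdot,z)+D_h(\cdot,y)$. Let $\phi=\phi_f$.

### A.1 A metric that controls the noise

With $s_0=1/(4\bar\tau\kappa)$, define
$$\Psi(x)=\sum_{a\in\{y,z\}}\int_0^1\frac{D(a+s(x-a),a)}{s^2(1-s+s_0)}\,ds .$$
Convexity and the bounds on $H$ give $D(a+s(x-a),a)\le\min\{s,\kappa s^2\}D(x,a)$. Hence
$$0\le\Psi\le\Lambda_0\phi,\qquad \Lambda_0=\int_0^1\frac{\min\{1/s,\kappa\}}{1-s+s_0}\,ds=O(\log(\tau\kappa)).$$
Differentiating under the integral shows that $\Psi$ is convex and $C^2$, with
$$\nabla^2\Psi(x)=\sum_a\int_0^1\frac{H(a+s(x-a))}{1-s+s_0}\,ds .$$
Write $\|d\|_x^2=d^\top\nabla^2\Psi(x)d$.

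Let $h$ satisfy $H/2\preceq\nabla^2h\preceq\bar\tau H$. Fix $a\in\{y,z\}$ and put $G_s=\nabla^2h(a+s(x-a))$. By Cauchy–Schwarz,
$$\langle\nabla h(x)-\nabla h(a),d\rangle^2\le\int_0^1\frac{d^\top G_sd}{1-s+s_0}\,ds\ \int_0^1(1-s+s_0)(x-a)^\top G_s(x-a)\,ds .$$
The first factor is at most $\bar\tau\|d\|_x^2$. By Taylor's formula, the second is at most $D_h(x,a)+\frac\mu4\|x-a\|^2\le2D_h(x,a)$. Thus $\sqrt{D_h(\cdot,a)}$ changes at rate at most $\sqrt{\bar\tau/2}\,\|d\|_x$ in direction $d$.

Take any $x,x'$, and put $d=x'-x$ and
$$\Xi=D_\Psi(x',x)=\int_0^1(1-s)\|d\|^2_{x+sd}\,ds .$$
Then $\int_0^{1/2}\|d\|_{x+sd}\,ds\le\sqrt\Xi$. Integrating the rate bound gives
$$|D_h(x+d/2,a)-D_h(x,a)|\le\sqrt{2\bar\tau D_h(x,a)\Xi}+\bar\tau\Xi/2 .$$
Since $A_h$ is affine, its increment from $x$ to $x'$ is twice its increment to the midpoint. Therefore
$$|A_h(x')-A_h(x)|\le4\sqrt{\bar\tau\phi_h(x)\Xi}+2\bar\tau\Xi .$$

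Define $N_i=A_{f_i}-A_f$ and $W_i=\phi_{f_i}+\phi$. Applying the last display to $h=(f_i+f)/2$ and to $h=f$ yields
$$|N_i(x')-N_i(x)|\le16\sqrt{\bar\tau W_i(x)\Xi}+8\bar\tau\Xi .$$
Consequently, for $0<\theta\le1/(16\bar\tau)$,
$$\theta\,|N_i(x')-N_i(x)|\le D_\Psi(x',x)+128\,\theta^2\bar\tau\,W_i(x). \tag{4}$$

### A.2 Concentration

Let $\phi_0=\min\phi>0$ and $X=\{\phi\le2\phi_0\}$, a compact convex set. Let $x_l$ minimize $\Psi_l=\Psi-\theta\sum_{j\le l}N_{i_j}$ over $X$. Optimality gives $\Psi_{l-1}(x)\ge\Psi_{l-1}(x_{l-1})+D_\Psi(x,x_{l-1})$ on $X$. Together with (4), this implies
$$\Psi_l(x_l)\ge\Psi_{l-1}(x_{l-1})-\theta N_{i_l}(x_{l-1})-128\theta^2\bar\tau W_{i_l}(x_{l-1}).$$
Sum over $l$ and write $\bar N=\frac1b\sum_lN_{i_l}$. We obtain
$$\sup_X\bar N\le\frac{2\Lambda_0\phi_0}{\theta b}+\frac1b\sum_lN_{i_l}(x_{l-1})+\frac{128\theta\bar\tau}b\sum_lW_{i_l}(x_{l-1}). \tag{5}$$

On $X$ we have $|N_i|\le W_i\le4\bar\tau\phi_0$, $\mathbb E_iN_i=0$ and $\mathbb E_iW_i\le4\phi_0$. Both variables therefore have second moment at most $16\bar\tau\phi_0^2$. Also, $x_{l-1}$ is independent of $i_l$.

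Freedman's inequality [9] states that a martingale starting at zero, with increments at most $u$ and total conditional variance at most $v$, exceeds $t$ with probability at most $\exp(-t^2/(2v+2ut/3))$. For the stated $b$, it shows that with probability at least $1-\delta/2$ the two averages in (5) are at most $\eta\phi_0/6$ and $5\phi_0$, respectively.

Taking $\theta=\eta/(3840\bar\tau)$ gives $\sup_X\bar N\le\eta\phi_0/2$. The same argument applies to $-\bar N$. This proves (2) on $X$.

For $x\notin X$, put $t=\phi_0/\phi(x)$. By convexity, $(1-t)x_\phi+tx\in X$. As $\bar N$ is affine, $|\bar N(x)|\le\eta\phi_0/t=\eta\phi(x)$. ∎

## B Proofs for the inner solver

### B.1 Proof for Lemma 4.1

Normalize $\rho=1$. The function $g$ is even, $g(0)=0$, and $2I\preceq\nabla^2g\preceq2\kappa I$. By Weyl's inequality, at most $2k-2$ eigenvalues of $\nabla^2g$ exceed $4$. Put $e=17ms^2$ and $\mathcal K=\{g\le e\}$.

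Suppose the claim fails. For $j=1,\dots,m$, choose $h_j\notin\mathcal K$ of norm at most $s$, orthogonal to $u_1,\dots,u_{j-1}$. By separation, choose $u_j$ with $|\langle u_j,\cdot\rangle|\le1$ on $\mathcal K$ and $\langle u_j,h_j\rangle>1$. Each Gram–Schmidt length of $u_1,\dots,u_m$ exceeds $1/s$. Their span $U$ therefore satisfies
$$\operatorname{vol}_m(\mathcal K\cap U)\le(2s)^m .$$

On the other hand, $\nabla(g|_U)$ is a diffeomorphism of $U$. By interlacing, its Jacobian determinant is at most $4^m\kappa^{2k}\le8^m$. Strong convexity gives $g\le\|\nabla(g|_U)\|^2/4$ on $U$. The image of $\mathcal K\cap U$ thus contains a ball of radius $2\sqrt e$, and hence a cube of side $4\sqrt{e/m}$. So
$$\operatorname{vol}_m(\mathcal K\cap U)\ge(\sqrt{17}\,s/2)^m>(2s)^m,$$
a contradiction. ∎

### B.2 Progress of the ellipsoids

**Lemma B.1.** Let $(u_0,\Sigma_0)$ minimize $\mathcal J$ over ellipsoids that lie in a given polyhedron and have their center in a given convex set. If $(u_1,\Sigma_1)$ is feasible and its ellipsoid excludes $u_0$, then $\mathcal J(u_1,\Sigma_1)\ge\mathcal J(u_0,\Sigma_0)+1/5$.

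*Proof.* Write $\Sigma_1=AA^\top$ and $\Sigma_0=A\Theta^2A^\top$, where $\Theta$ is positive diagonal with largest entry $\theta$. Put $\bar u=(u_0+u_1)/2$ and $d=(u_1-u_0)/2$. By hypothesis, $\|A^{-1}d\|>1/2$.

For a defining halfspace $\langle a,u-\bar u\rangle\le b$, set $v=A^\top a$. Feasibility means $\|v\|\le b-\langle a,d\rangle$ and $\|\Theta v\|\le b+\langle a,d\rangle$. Adding and multiplying these inequalities gives
$$\|(I+\Theta)v/2\|\le b,\qquad v^\top\Theta v+\langle a,d\rangle^2\le b^2 .$$
So the center $\bar u$ is feasible with both $\Sigma'=A(\frac{I+\Theta}2)^2A^\top$ and $\Sigma''=A\Theta A^\top+dd^\top$.

Let $\bar{\mathcal J}$ be the mean of the two given scores. Using $\Theta\preceq(\frac{I+\Theta}2)^2\preceq\frac{I+\Theta^2}2$ and the parallelogram identity,
$$\mathcal J(\bar u,\Sigma')\le\bar{\mathcal J}-\log\frac{(1+\theta)^2}{4\theta},\qquad \mathcal J(\bar u,\Sigma'')\le\bar{\mathcal J}-\log\Big(1+\frac1{4\theta}\Big).$$
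Use the first bound if $\theta\ge2$ and the second otherwise. Minimality gives $\mathcal J(u_0,\Sigma_0)\le\bar{\mathcal J}-\log\frac98$, and $2\log\frac98>\frac15$. ∎

### B.3 Proof for Lemma 4.2

**Cost.** Whenever TEST continues, its new cut excludes the current center. By Lemma B.1, a test uses $O(M)$ links. There are $O(\log^2\kappa)$ tests, which gives the stated count.

**Finding the scale.** Write $D=D_\rho(\cdot,z)$ and normalize $F^\star=0$. The functions $F$ and $\psi+\frac\rho2\|\cdot-z\|^2$ are both $\rho$-strongly convex. The gradient of their difference at $x$ has norm at most $(\kappa-1)\rho\|x-z\|$. Hence
$$\|x_F-x_-\|\le(\kappa-1)\min\{\|x_F-z\|,\|x_--z\|\}.$$
It follows that $\kappa^{-2}\Delta_0\le\Delta\le\kappa^3\Delta_0$. Also, $-\kappa\Delta_0\le F_-\le0$.

If $\Delta_0=0$, then $x_F=z$ and $D\le F$, so (S1) and (S2) hold. Otherwise some guess satisfies $\Delta\le\bar\Delta\le2\Delta$. Fix this guess and rescale so that $z=0$ and $\rho=\bar\Delta=1$. Then $\|x_F\|\le\sqrt2$.

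**A comparison ellipsoid.** Apply Lemma 4.1 at $x_F$ with radius $4/\sqrt M$, and enlarge $V$ to contain $\nabla D(x_F)$. Let $\Sigma_\star$ equal $\kappa^{-2}I$ on $V\times\mathbb R$ and $I$ on its orthogonal complement. Then $\mathcal J(0,\Sigma_\star)\le2(m+1)\log\kappa\le M$.

A displacement in $2\Sigma_\star^{1/2}\mathbb B$ changes $s$ by at most $2/\sqrt M$. It changes $x$ by $h_V+h_\perp$, where $\|h_V\|\le2/(\kappa\sqrt M)$ and $\|h_\perp\|\le2/\sqrt M$. By convexity,
$$D(x_F+h_V+h_\perp)-D(x_F)\le\langle\nabla D(x_F),h_V\rangle+\frac{g(2h_V)+g(2h_\perp)}2\le\frac3{\sqrt M}+\frac{144m}M .$$
Let $u_F$ represent $(x_F,D(x_F)+\varepsilon_0)$. For a large enough constant in $M$, the ellipsoid $u_F+2\Sigma_\star^{1/2}\mathbb B$ lies in the epigraph of $D$. By (3), it satisfies every cut.

**What a test certifies.** Let $\mathcal M=\gamma\psi+\max_ya_y$, with the maximum over the current pool. Then $\mathcal M\le\gamma F+\varepsilon_0D$, so $\mathcal M(x_F)\le\varepsilon_0$.

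For $\|x\|\le3$, let $u_x$ represent $(x,\max_ya_y(x))$. Since $0\le\max_ya_y(x)\le9\kappa/2$, both $u_x$ and $u_F$ have squared norm at most $30M$. The ellipsoid with center $(u_x+u_F)/2$ and matrix $\Sigma_\star$ satisfies all cuts and has score at most $31M$. Its center has $\gamma\psi+s\le\mathcal M(x)/2+\varepsilon_0$. Therefore a failure at $t$ implies
$$\mathcal M(x)>2t-2\varepsilon_0\qquad\text{for all }\|x\|\le3. \tag{6}$$
Taking $x=x_F$ shows that a failure requires $t<3\varepsilon_0/2$. A success gives $0\le\gamma F(y)\le\gamma\psi(y)+a_y(y)\le t$.

The initial lower end thus fails and the initial upper end succeeds. Bisection ends with a failing value at least $-\varepsilon_0$ and a succeeding value at most $5\varepsilon_0/2$. Hence $\gamma F(\bar x)\le5\varepsilon_0\Delta$, which proves (S1).

**The snapshot.** By (6), the final model satisfies $\mathcal M\ge-4\varepsilon_0$ on the unit ball around $x_F$. Convexity and $\mathcal M(x_F)\le\varepsilon_0$ extend this to
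$$\mathcal M(x)\ge-5\varepsilon_0\max\{1,\|x-x_F\|\}\ge-5\varepsilon_0(\tfrac12\|x\|^2+2)\qquad\text{for all }x.$$
By the minimax theorem, the optimal value in step 4 is at least $-10\varepsilon_0\ge-20\varepsilon_0\Delta$. Using (3) and $\frac12\|x\|^2\le D(x)$,
$$\gamma\sum_y\pi_yD_\rho(x,y)\le D(x)-\sum_y\pi_ya_y(x)\le\gamma F(x)+6\varepsilon_0D(x)+20\varepsilon_0\Delta .$$
Since $20\varepsilon_0/\gamma\le1/8$, this is (S2). ∎

## C Proofs for global convergence of OPAL

### C.1 Proof for Lemma 4.3

Write $D=D_\mu$, normalize $F^\star=0$, and put $d_s=D(x_F,z_s)$. We have $\theta\in[1,2]$ and $3\eta\le\omega$. By (2),
$$F+\omega D(\cdot,z_s)\le\hat F\le F+3\eta D(\cdot,z)+2\omega D(\cdot,z_s).$$
Thus $0\le\hat F^\star\le3\eta\Delta+2\omega d_s$. The scale of the subproblem is at most $\hat F^\star/\omega\le2d_s+48K\eta\Delta$. Conditionally on $z_s$ and the link, the guarantees of $\mathcal S$ give
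$$\mathbb EF(\bar x_{s+1})\le d_s+15K\eta\Delta, \tag{7}$$
$$\mathbb ED(x,z_{s+1})\le KF(x)+\tfrac14\big(D(x,z_s)+d_s\big)+3K\eta D(x,z)+6K\eta\Delta. \tag{8}$$

Let $e_s=\mathbb E[D(x,z_s)+d_s]$. Adding (8) at $x$ and at $x_F$ yields $e_{s+1}\le\frac34e_s+KF(x)+15K\eta e_0$. Therefore
$$e_s\le4KF(x)+\big((3/4)^s+\epsilon/2\big)\big(D(x,z)+\Delta\big).$$
This proves (S2). Taking $x=x_F$ gives $\mathbb Ed_s\le3\epsilon\Delta/4$ in the last iteration, and (7) then proves (S1). ∎

### C.2 Proof for Lemma 4.4

Write $D=D_\mu$ and normalize $F^\star=0$. Note that $\epsilon'=\omega/(100B^4)$. Since $G=(1-\omega)F+\omega D(\cdot,z)$,
$$0\le G^\star\le\omega\Delta,\qquad D(\cdot,z)\le\Delta+(G-G^\star)/\omega. \tag{9}$$

**The iterates.** The Moreau envelope $\Phi(y)=\min G_y$ is $\sigma$-smooth and $\sigma/B$-strongly convex, with minimizer $x_G$. The minimizer of $G_y$ is $P(y)=y-\nabla\Phi(y)/\sigma$. Define
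$$\mathcal E=\Phi(x)-G^\star+\frac\sigma{2B}\|v-x_G\|^2 .$$
If $\bar x=P(y)$, the update is Nesterov's step, which satisfies $\mathcal E^+\le(1-\alpha)\mathcal E$ for all $x,v$ [2]. The function $\sqrt{\Phi-G^\star}$ is $\sqrt{\sigma/2}$-Lipschitz. In general, therefore,
$$\sqrt{\mathcal E^+}\le\sqrt{(1-\alpha)\mathcal E}+\sqrt\sigma\,\|\bar x-P(y)\| .$$

As $y$ lies between $x$ and $v$,
$$G(P(y))-G^\star\le\Phi(y)-G^\star\le\tfrac\sigma2\|y-x_G\|^2\le B\mathcal E .$$
By (9) and $D_{B\mu}\le BD$, the subproblem has scale $\Delta_y\le B\Delta+B^2\mathcal E/\omega$. Strong convexity and (S1) give $\sigma\mathbb E\|\bar x-P(y)\|^2\le2\epsilon'\Delta_y$. Young's inequality now gives, conditionally on the past,
$$\mathbb E\mathcal E^+\le(1-\tfrac\alpha2)\mathcal E+\frac{6\epsilon'}\alpha\Delta_y\le(1-\tfrac\alpha4)\mathcal E+\frac{6\epsilon'B\Delta}\alpha .$$
Initially $\mathcal E\le B\Delta$, because $D(x_G,z)\le\Delta$. Just before the final call, we therefore have
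$$\mathbb E\mathcal E\le25\epsilon'B^2\Delta=\frac{\omega\Delta}{4B^2},\qquad \mathbb E\Delta_y\le2B\Delta .$$

**The output point.** For the final call,
$$(1-\omega)\mathbb EF(\bar x)\le\mathbb EG_y(\bar x)\le G^\star+B\,\mathbb E\mathcal E+\epsilon'\,\mathbb E\Delta_y\le2\omega\Delta,$$
which proves (S1).

**The output snapshot.** Fix a comparator $x\in\operatorname{dom}\psi$. Put $\Gamma=G(x)-G^\star\ge D(x,x_G)$ and $u=x_G+(x-x_G)/B$. The function $D(\cdot,z')-D(\cdot,x_G)$ is affine and is nonnegative at $x_G$. Hence
$$D(x,z')\le\Gamma+B\,D(u,z').$$
Convexity gives $D_{B\mu}(u,z)\le B(D(x,z)+\Delta)$ and
$$G_y(u)-\min G_y\le\Gamma/B+\sigma\|u-x_G\|^2+\sigma\|y-x_G\|^2\le3\Gamma/B+2B\mathcal E .$$
Applying (S2) for the final call at the fixed point $u$ yields
$$\mathbb ED(x,z')\le4K\Gamma+K\omega\,(D(x,z)+\Delta).$$
Finally, $\Gamma\le F(x)+\omega D(x,z)$ and $5K\omega=1/8$. This proves (S2). ∎

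### C.3 Proof for Theorem 4.1

**The levels.** If $Q_0=1$, take $J=0$. Otherwise start from $b_J=Q_0$ and set $b_{j-1}=b_j^{31/32}$ while $b_j>\Lambda$. Index the first value that is at most $\Lambda$ as $b_1$, and set $b_0=1$. Then $J=O(\log\log(4Q_0))=O(\log\Lambda)$, and
$$b_j\ge\Lambda^{(32/31)^{j-2}}\qquad(j\ge2). \tag{10}$$
By Lemmas 4.2–4.4, every solver constant $K$ is at most $16^{J+2}=\Lambda^{O(1)}$.

**Correctness.** The number of links is bounded deterministically by $e^{O(\Lambda)}$. Give each sampled link a failure probability $e^{-C\Lambda}$, so that the total is at most $\delta/2$. Couple the run with one in which every link violating (2) is replaced by the exact link. Lemmas 4.2–4.4 apply to this modified run. Use accuracy $\epsilon\delta/2$ in the outermost REFINE. Markov's inequality then gives the stated guarantee, after $O(\log\frac1{\epsilon\delta})$ outer stages.

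**Cost.** Put $B_j=b_j/b_{j-1}$. A call to $\mathcal S_{j-1}$ makes at most $\Lambda^C\sqrt{B_j}$ calls to $\mathcal S_j$, with one link at level $\mu_j$ for each. These links have accuracy $\eta\ge\Lambda^{-C}B_j^{-4}$. By Lemma 3.1, all links at level $\mu_j$ made by REFINE during one call to $\mathcal S_0$ cost at most
$$\Lambda^{O(j)}\sqrt{b_j}\cdot\frac{\tau Q_0}{b_j}\,B_j^8 .$$
For $j=1$ this is $\Lambda^{O(1)}\tau Q_0$. For $j\ge2$ it equals $\Lambda^{O(j)}b_j^{-1/4}\tau Q_0$, which by (10) is also $\Lambda^{O(1)}\tau Q_0$, uniformly in $j$.

There are $\Lambda^{O(J)}\sqrt{Q_0}$ calls to CUT, each costing $O(\tau k\Lambda^5)$. One call to $\mathcal S_0$ thus costs
$$\Lambda^{O(1)}\tau Q_0+\Lambda^{O(J+1)}\tau k\sqrt{Q_0}.$$

If $Q>Q_0$, the step down to level $\nu$ uses $\Lambda^{O(1)}\sqrt{Q/Q_0}$ such calls. Each comes with an exact link of cost $2n=2\tau Q_0$. Every outer stage adds one more exact link. Since $\tau\sqrt{Q_0Q}=\min\{\tau Q,\sqrt{n\tau Q}\}$, the query bound follows. The last sentence of the theorem is immediate for $J\le1$ and follows from (10) otherwise. ∎

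## D Proof for Theorem 4.2

We prove each term separately, using a random instance. Rescaling values and variables preserves $\tau$, $k$, $Q$ and $\beta/\nu$, so each construction may choose its own $\nu$ and $R$.

### D.1 Hiding directions

Let $\chi$ be the convex $C^2$ function with $\chi''(a)=(1-|a|)_+$ that vanishes for $a\le-1$. Then $\chi(a)\ge a_+$, with equality for $|a|\ge1$. Let $U=[u_1,\dots,u_N]$ be a uniformly random orthonormal frame in $\mathbb R^p$. For a convex Lipschitz $C^2$ function $h$ on $\mathbb R^N$ and $\zeta>0$, define its *masked version*
$$\tilde h(w)=h(U^\top w)+\chi\Big(\tfrac\zeta4\|w\|^2-2N-h(U^\top w)\Big).$$
Then $\tilde h\ge h(U^\top\cdot)$ and
$$\nabla^2\tilde h=(1-\chi')\,U\nabla^2h\,U^\top+\chi'\tfrac\zeta2I+\chi''\,dd^\top,\qquad d=\tfrac\zeta2w-U\nabla h. \tag{11}$$
Outside a ball whose radius is independent of $p$, the function $\tilde h$ is a known quadratic. Queries there reveal nothing, and outputs there have large objective gap.

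In each construction, we run the algorithm against a simulated oracle whose answers depend only on columns declared *revealed*. Given the past, an unrevealed column is uniform on a sphere in a subspace of dimension at least $p-N$. By Chebyshev's inequality and a union bound, for large $p$ the following event has probability at least $0.9$:

> Every query or output $w$ inside the ball satisfies $|\langle u_j,w\rangle|<1/4$ for all columns unrevealed when $w$ was chosen.

On this event the simulated and true oracles will agree.

### D.2 A chain with a decaying spectrum

Let $N$ exceed a large constant. Put $q=3+\lceil\log N\rceil$, $t(a)=\frac14\sqrt{1+a^2}$ and $t_j=t(x_j)$. Define
$$h(x)=\min_s\Big\{s+\frac1q\sum_{j=1}^Nt_jz_j^q\Big\},\qquad z_j=\Big(1+\frac{x_j-j-s}{t_j}\Big)_+ .$$
The optimal $s$ is the unique solution of $\sum_jz_j^{q-1}=1$. Thus $z_j\le1$, and
$$\max_j(x_j-j)\le s\le h(x)\le\max_j(x_j-j+t_j). \tag{12}$$

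**Spectrum.** At the optimal $s$, put $c_j=z_j^{q-1}-\frac{q-1}qz_j^q\in[0,z_j^{q-1}]$. The Hessian of the $j$th summand in $(x_j,s)$ is
$$\frac{(q-1)z_j^{q-2}}{t_j}\,v_jv_j^\top+\operatorname{diag}\big(c_jt''(x_j),0\big),\qquad v_j=\big(1+(1-z_j)t'(x_j),\,-1\big).$$
By the implicit function theorem, $h$ is $C^2$, and its Hessian is a Schur complement of the sum of these matrices. Since $|t'|\le1/4$ and $0\le t''\le1/t$,
$$0\preceq\nabla^2h\preceq\operatorname{diag}(e_j),\qquad e_j=2qz_j^{q-2}/t_j .$$
Also $\|\nabla h\|\le5/4$, and Hölder's inequality gives $\sum_jt_je_j\le2qN^{1/(q-1)}\le6q$.

If $e_j>0$, then $|j+s|\le|x_j|+t_j\le5t_j$. Any $l$ such indices therefore have
$$\sum t_j\ge\max\{l/4,(l^2-1)/20\}\ge l^2/25 .$$
Hence $\lambda_l(\nabla^2h)\le150q/l^2$.

Take $\zeta=\nu=1/(2N^2)$. By (12), $h(x)\le\frac54\|x\|$, so $\tilde h$ is the known quadratic for $\|w\|\ge12N^2$. Inside that ball, $\|d\|\le5$. By (11),
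$$\lambda_l(\nabla^2\tilde h)\le\nu\,\big(CqN^2/l^2+1/2\big)\qquad\text{for all }l. \tag{13}$$

**Hardness.** If $|x_i|<1/4$ for all $i\ge j$, then $s>-j-1/4$, and so $z_i=0$ for $i>j$. Locally, $h$ then equals the function defined by its first $j$ summands. The simulated oracle reveals $u_j$ at the $j$th query and answers with this truncation.

Consider $\tilde h+\frac\nu2\|\cdot\|^2$. At $-NU\mathbf 1$ the mask is inactive, and (12) bounds the value by $-N/2$. Since $h(x)\ge-\|x\|/\sqrt N-N$, the minimizer has norm at most $R_N=5N^{3/2}$.

On the event of Section D.1, after at most $N/5$ queries, (12) bounds the value at the output below by $-N/4-1/4$. Its gap is at least
$$N/8=\nu R_N^2/100. \tag{14}$$

### D.3 The individual terms

**The term $n$.** Take $\ell_i(w)=-n\nu\sigma_iw_i$ with independent uniform signs $\sigma_i$, so that $R^2=n$. After fewer than $n/2$ queries, at least $n/2$ signs are unseen. With probability at least $1/2$, the output gets at least half of them wrong. The gap is then at least $\nu R^2/8$.

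This bound also covers every case below in which the chosen $N$ is bounded by a constant.

**The term $\sqrt{n\tau Q}$.** Split $w$ into $n$ blocks and set $\ell_i(w)=n\tilde h_i(w^{(i)})$, with independent frames. Take
$$N=\Big\lfloor c\sqrt{\tau Q/(n\log(2Q))}\Big\rfloor .$$
By (13), $\nabla^2\ell_i\preceq\tau\rho I$. The block structure gives $\nabla^2L\preceq(\tau\rho/n)I\preceq\rho I$, so the assumptions hold.

After $nN/10$ queries, at least half the blocks have received at most $N/5$. By (14), the gap is at least $\nu R^2/200$, where $R^2=nR_N^2$.

**The terms $k\sqrt Q$ and $\tau k\sqrt Q$.** Take $N=\lfloor ck\sqrt{Q/\log(2kQ)}\rfloor$ and a set $\mathcal I$ of $\lceil n/\tau\rceil$ indices. Put $\ell_i=(n/|\mathcal I|)\tilde h$ for $i\in\mathcal I$, and $\ell_i=0$ otherwise. Then $L=\tilde h$ and $\nabla^2\ell_i\preceq\tau\nabla^2L$. By (13), $\lambda_k(\nabla^2L)\le\rho$ and $\lambda_1(\nabla^2L)\le k^2\rho$.

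By (14), every algorithm needs more than $N/5$ queries to $\mathcal I$. A uniformly sampling method with budget $\tau N/100$ makes at most $N/50$ such queries in expectation. It exceeds $N/5$ with probability at most $0.1$.

**The term $\tau k$.** By the preceding cases we may assume that $\tau\ge4$ and $k$ is large. Put $N=k-2$, $T=\lfloor\tau/2\rfloor$ and $\nu=1/(8N^2)$. Partition the indices into groups $\mathcal I_1,\dots,\mathcal I_T$, each of size at least $n/\tau$. Draw independent uniform owners $o_1,\dots,o_N\in\{1,\dots,T\}$. With the convention $x_0=4N$, define
$$h_g(x)=\sum_{j:\,o_j=g}\chi(x_{j-1}-x_j-2).$$
Mask each $h_g$ with the same $U$ and with $\zeta=\nu/T$. Put $\ell_i=(n/|\mathcal I_g|)\tilde h_g$ for $i\in\mathcal I_g$.

Then $L=\sum_g\tilde h_g$ and $\nabla^2\ell_i\preceq\tau\nabla^2L$. By (11), the curvature orthogonal to $u_1,\dots,u_N,w$ is at most $\nu/2$, so $\lambda_k(\nabla^2L)\le\rho$. The masks take over at radius $O(TN^{5/2})$, inside which $\|d\|=O(\sqrt N)$. Hence $\lambda_1(\nabla^2L)=O(TN)=O(\tau k^3\nu)$.

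The objective equals $N$ at $4NU\mathbf 1$, and $L\ge0$, so we may take $R^2=16N^3$. If $|\langle u_N,w\rangle|<1/4$, telescoping gives $L(w)\ge2N-1/4$. The gap is then at least $N/2=\nu R^2/4$.

When $j$ columns are revealed, the summands with index at least $j+2$ vanish near the query. The simulated oracle therefore reveals $u_{j+1}$ only when group $o_{j+1}$ is queried. Each revelation takes more than $T/2$ queries with conditional probability at least $1/2$. For large $N$, with probability at least $0.9$, a budget of $NT/8$ leaves $u_N$ unrevealed.

In each construction the gap is at least $\nu R^2/200$ with probability at least $1/2$. Averaging over the random instance gives a fixed instance with the same property. Taking the largest of the bounds proves the theorem. ∎
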